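# A SHORT PROOF OF CONSISTENCY OF MAXIMUM LIKELIHOOD FOR IMPERFECTLY OBSERVED GIBBSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of Younes's theorem that the maximum likelihood estimator is strongly consistent for a Gibbsian field on $\mathbf Z^2$ observed through a sitewise function. The state space is finite, the potential is homogeneous, of bounded range and continuous in the parameter, and the parameter is identifiable and lies in a compact set. The proof uses no entropy, pressure, ergodic theorem or large deviation principle. It also bounds the probability of error exponentially, for every Gibbs law with the true parameter.

Math. Reviews Classification: Primary: 62F12. Secondary: 62M40, 60G60.

Keywords: maximum likelihood estimator; noisy data; random field; Hellinger affinity; consistency.

## 1. Introduction

When a Markov field is seen through noise, the observed field is in general no longer Markov, and its log-likelihood need not be concave. Moreover, one parameter may correspond to several laws on the lattice. Younes [1, Theorem 4] proved that the maximum likelihood estimator (m.l.e.) is nevertheless consistent. This is the theorem proved in [1], the other three being recalled from earlier work, and our purpose is to simplify its proof.

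Younes shows that the normalized log-likelihood converges, by a subadditivity argument, the spatial ergodic theorem and the ergodic decomposition. He then identifies the maximizer of the limit by adapting Preston's proof of the variational principle [6, Theorem 7.1]. Comets and Gidas [2] proved consistency in a wider setting, with compact spin spaces, unbounded range and a possibly non-homogeneous true law. Their argument, as we recall it, rests on large deviation estimates and variational formulas for the pressure. Comets [3] uses large deviations for fully observed fields.

Our proof needs no limit of the log-likelihood. It rests on one observation: *if two parameters are distinguishable on the whole lattice, then they are distinguishable on a single finite square, whatever the boundary conditions and however these are mixed.* This follows from compactness. Because the distinction is uniform in the boundary condition, it can be repeated on disjoint copies of the square with no boundary error, and the gains multiply. The only outside tools are the weak compactness of the set of laws on a compact metric space and the Borel–Cantelli lemma.

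Several ingredients are borrowed.

- Douc, Moulines, Olsson and van Handel [4] showed, for hidden Markov chains, that exponential separation of the observed laws can replace the study of a limiting contrast. They obtain the separation from ergodicity and concentration inequalities.
- Testing two convex sets of laws with their closest pair in Hellinger distance goes back to Le Cam [8] and Birgé [9]. The calculation we use appears in Goldenshluger, Juditsky and Nemirovski [10, Section 2.3.2].
- Such tests are known to remain valid when each observation has a law depending on the preceding ones; see Brandão, Harrow, Lee and Peres [11].
- The covering of the parameter set is Wald's [5], and averaging over shifts is standard (Georgii [7]). Our first step is essentially the first step of [1].

What we add is the reduction to one square, which allows these elementary devices to give the whole theorem. Each of them is proved below.

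## 2. Consistency of the m.l.e.

### 2.1 The model

Let $F$ be a finite set, $b$ a map from $F$ onto a set $G$, and $\Theta\subset\mathbf R^d$ a compact set. The hidden field $X$ is the coordinate process on $F^{\mathbf Z^2}$, and the observed field is $Y_s=b(X_s)$. We write $X_D$, $Y_D$ for restrictions to $D$, and $(T_sx)_t=x_{s+t}$ for the shifts. A law is *homogeneous* if it is invariant under all shifts.

For each nonempty finite $C\subset\mathbf Z^2$, let $\lambda_C(\theta,x)$ be a real function that depends on $x$ only through $x_C$. We assume:

- Homogeneity: $\lambda_{s+C}(\theta,x)=\lambda_C(\theta,T_sx)$.
- Bounded range: for some integer $\gamma$, $\lambda_C=0$ when the diameter of $C$ in the maximum norm exceeds $\gamma$.
- Regularity: $\lambda_C(\theta,x)$ is continuous in $\theta$.

For finite $D$, $x\in F^D$ and $x'\in F^{D^c}$, let $x.x'$ be the combined configuration. The energies with boundary condition $x'$ and with free boundary are

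$$\Lambda_D^{x'}(\theta,x)=\sum_{C\cap D\ne\emptyset}\lambda_C(\theta,x.x'),\qquad \Lambda_D(\theta,x)=\sum_{C\subset D}\lambda_C(\theta,x).$$

Let $\pi_{\theta,D}(\cdot\,|x')$ be the law on $F^D$ proportional to $e^{-\Lambda_D^{x'}(\theta,\cdot)}$, and $\psi_{\theta,D}(\cdot\,|x')$ its image on $G^D$. Both are strictly positive.

Let $\mathcal G_D(\theta)$ be the set of laws $P$ on $F^{\mathbf Z^2}$ under which $X_D$, given $X_{D^c}=x'$, has law $\pi_{\theta,D}(\cdot\,|x')$. Equivalently, for every continuous $f$,

$$\int f\,dP=\int\sum_{x\in F^D}f(x.z_{D^c})\,\pi_{\theta,D}(x|z_{D^c})\,P(dz).$$

The integrand on the right is continuous in $z$, so $\mathcal G_D(\theta)$ is convex and weakly compact. It contains $\pi_{\theta,D}(\cdot\,|x')\otimes\delta_{x'}$ for every $x'$. It decreases as $D$ grows, since for $B\subset D$ the terms $\lambda_C$ with $C\cap B=\emptyset$ cancel in the conditional law of $X_B$.

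The set of Gibbs laws $\mathcal G(\theta)=\bigcap_D\mathcal G_D(\theta)$ is therefore nonempty. It is stable under shifts because the potential is homogeneous. Let $\mathcal H_0(\theta)$ be the set of laws of $Y$ under the homogeneous elements of $\mathcal G(\theta)$.

From now on $D$ is a square, and $B_n=[-n,n]^2\cap\mathbf Z^2$. A statement holds *for large $D$* if, for some $n$, it holds for all squares containing $B_n$. Limits as $D\to\mathbf Z^2$ are taken in this sense. This is equivalent to the convention of [1], namely convergence along every sequence of squares that eventually contains each finite set.

As in [1], the likelihood may be computed from any approximate energies $\overline\Lambda_D$ such that

$$\lim_{D\to\mathbf Z^2}\ \frac1{|D|}\,\sup_{\theta\in\Theta}\|\overline\Lambda_D(\theta,\cdot)-\Lambda_D(\theta,\cdot)\|_\infty=0. \tag{1}$$

Let $\psi_{\theta,D}$ be the image on $G^D$ of the law proportional to $e^{-\overline\Lambda_D(\theta,\cdot)}$. An m.l.e. is any maximizer of $\theta\mapsto\psi_{\theta,D}(Y_D)$ on $\Theta$. For a law $P$ on the whole lattice, we write $\psi_D^P(y)=P(Y_D=y)$.

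The true parameter is $\theta_*\in\Theta$. The identifiability condition is

$$\mathcal H_0(\theta)\cap\mathcal H_0(\theta_*)=\emptyset\qquad\text{for all }\theta\in\Theta\setminus\{\theta_*\}. \tag{2}$$

### 2.2 Statement of the theorem

Every m.l.e. belongs to the set

$$S_D=\{\theta\in\Theta:\ \psi_{\theta,D}(Y_D)\ge\psi_{\theta_*,D}(Y_D)\}.$$

This set depends only on $Y_D$, which takes finitely many values, so no question of measurability arises.

**Theorem 1.** *In the model of Section 2.1, assume (1) and (2), and let $P_*\in\mathcal G(\theta_*)$. For each $\varepsilon>0$ there is an $a>0$ such that, for large $D$,*

$$P_*\big(\exists\,\theta\in S_D:\ \|\theta-\theta_*\|\ge\varepsilon\big)\le e^{-a|D|}. \tag{3}$$

*Moreover, $P_*$-almost surely, every choice of m.l.e. converges to $\theta_*$ as $D\to\mathbf Z^2$.*

Theorem 4 of [1] is the last assertion, under the further assumptions that $P_*$ is homogeneous, that the potential is continuously differentiable in $\theta$, and that (2) holds for every pair of distinct parameters.

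We shall deduce Theorem 1 from a bound on the Hellinger affinity of the observed laws.

**Proposition 1.** *Let $\theta\in\Theta$ satisfy $\mathcal H_0(\theta)\cap\mathcal H_0(\theta_*)=\emptyset$. There is a $c>0$ such that, for large $D$ and all $P_*\in\mathcal G(\theta_*)$, $P\in\mathcal G(\theta)$,*

$$\sum_{y\in G^D}\sqrt{\psi_D^{P_*}(y)\,\psi_D^{P}(y)}\le e^{-c|D|}. \tag{4}$$

The first step compares the approximate likelihoods with true marginals. The second separates $\theta$ from $\theta_*$ on one square. The third repeats this square to obtain Proposition 1.

## 3. Proof

### 3.1 First step

**Lemma 1.** *Let $\theta\in\Theta$ and $\eta>0$. There is a neighborhood $U$ of $\theta$ in $\Theta$ such that, for large $D$ and all $\theta'\in U$, $P\in\mathcal G(\theta)$, $y\in G^D$,*

$$e^{-\eta|D|}\,\psi_D^P(y)\le\psi_{\theta',D}(y)\le e^{\eta|D|}\,\psi_D^P(y). \tag{5}$$

*Proof.* At most $4\gamma\sqrt{|D|}$ sites of $D$ lie within distance $\gamma$ of $D^c$. By homogeneity and bounded range, for every $x'$,

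$$\|\Lambda_D(\theta',\cdot)-\Lambda_D^{x'}(\theta,\cdot)\|_\infty\le|D|\sum_{C\ni0}\|\lambda_C(\theta',\cdot)-\lambda_C(\theta,\cdot)\|_\infty+4\gamma\sqrt{|D|}\sum_{C\ni0}\|\lambda_C(\theta,\cdot)\|_\infty .$$

Both sums have finitely many nonzero terms. By continuity, the first sum is at most $\eta/4$ on a neighborhood $U$ of $\theta$. With (1), this gives

$$\|\overline\Lambda_D(\theta',\cdot)-\Lambda_D^{x'}(\theta,\cdot)\|_\infty\le\eta|D|/2$$

for large $D$, all $\theta'\in U$ and all $x'$.

The weights defined by these two energies thus agree within a factor $e^{\eta|D|/2}$, and so do their normalizing constants. Hence $\psi_{\theta',D}(y)$ and $\psi_{\theta,D}(y|x')$ agree within a factor $e^{\eta|D|}$. Integrating in $x'$ under $P$ gives (5). ∎

### 3.2 Second step

**Lemma 2.** *If $\mathcal H_0(\theta)\cap\mathcal H_0(\theta_*)=\emptyset$, there are a square $B$, a function $h:G^B\to(0,\infty)$ and a number $\rho\in(0,1)$ such that, for every boundary condition $x'$,*

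$$\sum_y h(y)\,\psi_{\theta_*,B}(y|x')\le\rho,\qquad\sum_y h(y)^{-1}\,\psi_{\theta,B}(y|x')\le\rho. \tag{6}$$

*Proof.* Let $\mathcal K_n$ be the set of pairs $(P,P')\in\mathcal G_{B_n}(\theta_*)\times\mathcal G_{B_n}(\theta)$ that give the same law to $Y_{B_n}$. These sets are convex, compact and decreasing. Their intersection $\mathcal K$ consists of the pairs in $\mathcal G(\theta_*)\times\mathcal G(\theta)$ that give the same law to $Y$. It is therefore stable under shifting both entries together.

Suppose $(P,P')\in\mathcal K$. The averages

$$\frac1{|B_n|}\sum_{s\in B_n}(T_sP,\,T_sP')$$

then have a limit point in $\mathcal K$. Both of its entries are homogeneous, because $|B_n\,\triangle\,(t+B_n)|/|B_n|\to0$ for every $t$. This contradicts the hypothesis. So $\mathcal K$ is empty and, by compactness, some $\mathcal K_n$ is empty.

Take $B=B_n$ for this $n$. The sets

$$K_*=\{\psi_B^P:P\in\mathcal G_B(\theta_*)\},\qquad K=\{\psi_B^P:P\in\mathcal G_B(\theta)\}$$

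are disjoint, convex and compact, and consist of strictly positive probability vectors on $G^B$. They contain, respectively, every $\psi_{\theta_*,B}(\cdot\,|x')$ and every $\psi_{\theta,B}(\cdot\,|x')$.

Choose $(p,q)\in K_*\times K$ maximizing $\sum_y\sqrt{p(y)q(y)}$, and call the maximum $\rho$. Since $p\ne q$, we have $0<\rho<1$. Put $h=\sqrt{q/p}$. For any $p'\in K_*$, the segment from $p$ to $p'$ lies in $K_*$, so maximality gives

$$0\ \ge\ \frac{d}{dt}\Big|_{t=0}\sum_y\sqrt{\big(p+t(p'-p)\big)(y)\,q(y)}\ =\ \frac12\Big(\sum_y h(y)p'(y)-\rho\Big).$$

This is the first inequality in (6). Varying $q$ instead of $p$ gives the second. ∎

### 3.3 Third step

We now prove Proposition 1. Take $B$, $h$, $\rho$ from Lemma 2. A square $D$ at least as wide as $B$ contains $N\ge|D|/(4|B|)$ disjoint translates $s_1+B,\dots,s_N+B$. Put

$$h_i=h\big((T_{s_i}Y)_B\big),\qquad W=h_1\cdots h_N,$$

so that $W$ is a positive function of $Y_D$.

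Condition on the values of $X$ outside $s_i+B$. This fixes every $h_j$ with $j\ne i$. By (6) and the homogeneity of the potential, the conditional expectation of $h_i$ under $P_*$ is at most $\rho$, and so is that of $h_i^{-1}$ under $P$. Removing the factors one at a time, we obtain

$$E_{P_*}(W)\le\rho^N,\qquad E_P(W^{-1})\le\rho^N.$$

By the Cauchy–Schwarz inequality,

$$\sum_y\sqrt{\psi_D^{P_*}(y)\,\psi_D^P(y)}\le\sqrt{E_{P_*}(W)\,E_P(W^{-1})}\le\rho^N.$$

This is (4), with $c=-\log\rho/(4|B|)$. ∎

### 3.4 Conclusion

Fix $\theta\ne\theta_*$ in $\Theta$ and any $P\in\mathcal G(\theta)$. By (2), Proposition 1 applies and gives a constant $c$. Apply Lemma 1 with $\eta=c/2$ at $\theta$, which gives a neighborhood $U$, and also at $\theta_*$.

Let $D$ be large, and let $y$ be an observation for which $S_D$ contains some $\theta'\in U$. Then

$$\psi_D^{P_*}(y)\le e^{\eta|D|}\psi_{\theta_*,D}(y)\le e^{\eta|D|}\psi_{\theta',D}(y)\le e^{2\eta|D|}\psi_D^P(y),$$

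and therefore

$$\psi_D^{P_*}(y)\le e^{\eta|D|}\sqrt{\psi_D^{P_*}(y)\,\psi_D^P(y)}.$$

Summing over these $y$ and using (4), we get

$$P_*(S_D\cap U\ne\emptyset)\le e^{-c|D|/2}. \tag{7}$$

Finitely many such neighborhoods $U$ cover the compact set $\{\theta\in\Theta:\|\theta-\theta_*\|\ge\varepsilon\}$. Adding the corresponding bounds (7) gives (3), with $a$ equal to a quarter of the smallest of their constants $c$.

Finally, exactly $\ell^2$ squares of side $\ell$ contain the origin, and $\sum_\ell\ell^2e^{-a\ell^2}<\infty$. By the Borel–Cantelli lemma, almost surely the event in (3) occurs for only finitely many of the large squares $D$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ shows that $\sup_{\theta\in S_D}\|\theta-\theta_*\|\to0$ almost surely. Theorem 1 is proved. ∎

## 4. Remarks

The constant $a$ and the threshold on $D$ in (3) do not depend on the choice of $P_*$ in $\mathcal G(\theta_*)$. They are not explicit, because the square in Lemma 2 is found by compactness.

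Proposition 1 of [1] asserts that the normalized log-likelihood ratio has a limit. That statement serves there as a means to consistency, and we neither use nor reprove it. Nor do we treat the wider setting of Comets and Gidas [2], where consistency under a non-homogeneous true law was already established.

## References

- Estimation for Gibbs fields.

  [1] Younes, L. (1991). Maximum likelihood estimation for Gibbsian fields. In Possolo, A. (ed.), *Spatial Statistics and Imaging*, IMS Lecture Notes–Monograph Series **20**.

  [2] Comets, F., & Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2**, 142–170.

  [3] Comets, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* **20**, 455–468.

- Consistency of maximum likelihood.

  [4] Douc, R., Moulines, E., Olsson, J., & van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* **39**, 474–513.

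  [5] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20**, 595–601.

- Random fields.

  [6] Preston, C. (1976). *Random Fields.* Lecture Notes in Math. **534**, Springer.

  [7] Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions.* De Gruyter.

- Tests between convex sets of laws.

  [8] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

  [9] Birgé, L. (1984). Sur un théorème de minimax et son application aux tests. *Probab. Math. Statist.* **3**, 259–282.

  [10] Goldenshluger, A., Juditsky, A., & Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.* **9**, 1645–1712.

  [11] Brandão, F. G. S. L., Harrow, A. W., Lee, J. R., & Peres, Y. (2013). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. arXiv:1308.6702.
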